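# Crossing and Touching: A Parity Law for Minmax Trend Filtering via Higher Order Isotonic Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising (TVD) shrinks a signal at its local extrema and behaves like isotonic regression elsewhere. Minmax Trend Filtering (MTF), introduced by Chatterjee, extends TVD to every polynomial degree $r$. We ask where MTF shrinks, and what it computes where it does not.

Where the signal *crosses* its local polynomial of degree $r$, we show that the fit is, with probability tending to one, exactly constant in the tuning parameter $\lambda$, from just above the optimal order up to order $n$. There it is given by the minmax formulas of isotonic regression, with polynomial fits in place of averages, and we find its limit distribution. Where the signal only *touches* the polynomial, the fit has a bias whose exact order we determine.

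Generic points are crossing points for even $r$ and touching points for odd $r$. As a result, with $\lambda=\sqrt n$, the mean squared error on a sinusoid has exact order $n^{-6/7}$ for degree two but $n^{-4/5}$ for degree three. For $r\ge1$, the bias at smooth points comes from only one of the two envelopes defining MTF, and it can be removed. The limiting formula is also an explicit, tuning free estimator for convex regression of every order, with a pointwise oracle inequality free of logarithms.

## 1. Introduction

### 1.1 Nonparametric regression and selective shrinkage

Consider the model
$$y_j=\theta_j+\epsilon_j,\qquad \theta_j=f(j/n),\qquad j=1,\dots,n,$$
with independent errors satisfying $\mathbb Ee^{s\epsilon_j}\le e^{\sigma^2s^2/2}$ for all real $s$. In asymptotic statements $f$ is fixed, and the errors are i.i.d. from a fixed law with variance $\tau^2>0$.

TVD pulls local maxima down and local minima up, but does not shrink on monotone stretches. Mammen and van de Geer [16] showed that where $f'\neq0$ it has the limit law of isotonic regression over a whole range of tuning parameters.

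Chatterjee [5] found a pointwise formula for TVD and used it to define estimators of every degree $r\ge0$. Fix a location $i$. For an interval $I\ni i$, let $T_Iy$ be the value at $i$ of the least squares polynomial of degree at most $r$ fitted to $y_I$. The upper and lower *envelopes* are
$$
U_i^\lambda=\min_{J\ni i}\ \max_{i\in I\subseteq J}\Big[T_Iy-\frac{2\lambda C_{I,J}}{|I|}\Big],\qquad
L_i^\lambda=\max_{J\ni i}\ \min_{i\in I\subseteq J}\Big[T_Iy+\frac{2\lambda C_{I,J}}{|I|}\Big].\tag{1}
$$
To obtain $C_{I,J}$, start from $1$. Subtract $1$ if $I$ and $J$ have the same left endpoint, and subtract $1$ if they have the same right endpoint. A shared left endpoint equal to $1$, or right endpoint equal to $n$, costs only $1/2$.

One always has $L_i^\lambda\le U_i^\lambda$ [5, Section 3]. The MTF estimator is the midpoint $\hat\theta_i^\lambda=(L_i^\lambda+U_i^\lambda)/2$. For $r=0$ both envelopes equal TVD.

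The risk bounds of [5] treat all degrees alike, and they grow linearly in $\lambda$ beyond its optimal order. They do not detect selective shrinkage, which leads to our question.

*Which signals does MTF of degree $r$ leave unshrunk, and which shape constrained estimator does it become on them?*

### 1.2 Higher order isotonic formulas

Write $I(a,b)=[i-a:i+b]$ and $T_{a,b}=T_{I(a,b)}$. With $a$ and $b$ ranging over $\{0,\dots,H\}$, define
$$
A_{i,H}=\min_b\max_aT_{a,b}y,\qquad B_{i,H}=\max_a\min_bT_{a,b}y,\qquad A'_{i,H}=\min_a\max_bT_{a,b}y.\tag{2}
$$
For $r=0$, the first two are the classical formulas for isotonic regression on $[i-H:i+H]$.

Put $k=r+1$. We call a sequence *$k$-convex* if its $k$th differences are nonnegative. Thus $k=1$ means nondecreasing and $k=2$ means convex. We will see that $A_{i,H}$ reproduces every $k$-convex sequence exactly.

### 1.3 Main result

**Definition 1.1.** Let $\beta\in(0,\infty)\setminus\{1,\dots,r\}$. A point $x_0\in(0,1)$ has *order* $\beta$ if, as $x\to0$,
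$$
f(x_0+x)=p(x)+g(x)+o(|x|^\beta),\qquad g(x)=c_-(-x)_+^\beta+c_+x_+^\beta,
$$
where $\deg p\le r$, $p(0)=f(x_0)$ and $c_-c_+\ne0$. It is a *crossing point* if $c_-c_+<0$, and a *touching point* if $c_-c_+>0$.

The relevant scales are
$$
\rho_n=n^{-\beta/(2\beta+1)},\qquad \lambda_n^*=1/\rho_n,\qquad s_n(\lambda)=(\lambda/n)^{\beta/(\beta+1)}.
$$
We also need the nonzero constant
$$
\kappa=\prod_{l=1}^r(1-\beta/l)\Big/\prod_{l=1}^{r+1}(1+\beta/l).\tag{3}
$$
Replacing $y$ by $-y$ exchanges $U$ and $-L$, so we may assume $\kappa c_-<0$.

Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and put $K(\xi,x)=\sum_{l\le r}\phi_l(\xi)\phi_l(x)$. For a two-sided Brownian motion $W$, the continuum local polynomial fit is
$$
Z(u,v)=\frac1{u+v}\int_{-u}^vK\Big(\frac u{u+v},\frac{x+u}{u+v}\Big)\{g(x)\,dx+\tau\,dW(x)\}.
$$
With $u,v$ ranging over $(0,\infty)$, put
$$\mathbb A=\inf_v\sup_uZ,\qquad \mathbb B=\sup_u\inf_vZ,\qquad \mathbb A'=\inf_u\sup_vZ.$$

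**Theorem 1.2 (Crossing and touching).** *Let $x_0$ have order $\beta$, with $\kappa c_-<0$, and let $i=\lfloor nx_0\rfloor$. There are constants $\delta,c_0,c,C>0$, depending only on $f,x_0,r$, for which the following holds. Put $H=\lfloor\delta n\rfloor$ and $\Lambda_n=[\ell_n\lambda_n^*,\,c_0n]$, where $\ell_n\to\infty$ is arbitrary.*

*(a) At a crossing point, with probability tending to one,*
$$U_i^\lambda=A_{i,H}\quad\text{and}\quad L_i^\lambda=B_{i,H}\qquad\text{for all }\lambda\in\Lambda_n.$$
*Moreover, $\rho_n^{-1}(A_{i,H}-\theta_i,\,B_{i,H}-\theta_i)\Rightarrow(\mathbb A,\mathbb B)$.*

*(b) At a touching point, with probability tending to one,*
$$c\,s_n(\lambda)\le\theta_i-\hat\theta_i^\lambda\le\theta_i-L_i^\lambda\le C\,s_n(\lambda)\qquad\text{for all }\lambda\in\Lambda_n.$$

*(c) At a touching point with $\beta>r\ge1$, with probability tending to one,*
$$U_i^\lambda=A_{i,H}\wedge A'_{i,H}\qquad\text{for all }\lambda\in\Lambda_n.$$
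*Moreover, $\rho_n^{-1}(A_{i,H}\wedge A'_{i,H}-\theta_i)\Rightarrow\mathbb A\wedge\mathbb A'$.*

*The variables $\mathbb A+\mathbb B$ in (a) and $\mathbb A\wedge\mathbb A'$ in (c) are finite and nondegenerate.*

Nothing is assumed about $f$ away from $x_0$. The article makes four contributions.

1. **The oversmoothed solution path.** Theorem 1.2 determines the behavior of MTF for $\lambda\gg\lambda_n^*$. To our knowledge, it gives the first limit laws and the first lower bounds for MTF of positive degree.
2. **A parity law.** On generic smooth signals, even degrees tolerate oversmoothing with no loss of rate, while odd degrees lose a power of $n$ (Corollary 4.1 and Theorem 5.1).
3. **The gap between the envelopes.** By (b) and (c), the identity $L=U$ fails for every $r\ge1$, by an amount of the same order as the estimation error. Selecting the correct envelope removes the bias (Corollary 4.2).
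4. **A minmax estimator for $k$-convex regression.** Formula (2) is pointwise adaptive and attains the usual global rate for every $k$ (Theorems 3.1 and 5.2).

### 1.4 Notation

We write $[n]=[1:n]$, $[i\pm h]=[i-h:i+h]$ and $d_i=(i-1)\wedge(n-i)$. The $k$th difference operator is $D^k$. Constants $C_r$ depend only on $r$ and may differ between occurrences. The *bias* of an interval $I\ni i$ is $T_I\theta-\theta_i$. Its *value* relative to $J$ is the corresponding bracket in (1).

### 1.5 Outline

Section 2 explains the mechanism behind Theorem 1.2. Section 3 gives a finite sample bound. Sections 4 and 5 derive local and global rates, and Section 6 discusses earlier work. The proofs are in Appendices A–E.

## 2. Where the Dichotomy Comes From

This section is a guide to the proof in Appendix D. Let $m(u,v)=\mathbb EZ(u,v)$ be the limiting bias.

1. **The penalty vanishes on edges.** In the coordinates $(a,b)$, the subintervals of $J$ form a rectangle. Away from the sample boundary, $C_{I,J}$ is $-1$ at the far corner, $0$ on the two far edges, and $1$ elsewhere. In the formula for $U$, a large $\lambda$ suppresses the interior of the rectangle and makes the corner expensive.

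2. **A one-sided bias can pay for the corner.** We have $m(1,0)=\kappa c_-$ and $m(0,1)=\kappa c_+$. If $m(1,0)<0$, give $J$ a very long left arm. Its negative bias then outweighs the penalty. Only the edge on which $b$ is fixed still matters, and it contributes $\max_aT_{a,b}y$, which does not involve $\lambda$.

3. **The two envelopes need opposite signs.** The lower envelope needs an arm with positive bias. Both signs are available exactly at crossing points.

4. **Two-sided fits keep the upper envelope from falling.** If $m$ is positive in some direction, every large rectangle has a large value on an edge. For example, $r=1$ and $g(x)=x^2$ give
$$m(u,v)=-(u^2-4uv+v^2)/6,$$
which is negative on both axes and positive on the diagonal. Such a direction exists whenever $\beta>r\ge1$.

## 3. Pointwise Estimation Error Bound under a Shape Constraint

Define the local approximation error and the oracle risk by
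$$
E_i(h)=\min_{\deg q\le r}\ \max_{j\in[i\pm h]}|\theta_j-q(j)|,\qquad
R_i(H)=\min_{0\le h\le H}\Big\{E_i(h)+\frac\sigma{\sqrt{h+1}}\Big\}.
$$

**Theorem 3.1.** *Suppose $\theta$ is $k$-convex on $[i\pm H]$, where $0\le H\le d_i$. Let $\lambda>0$ and $t\ge1$, and put*
$$\Delta=C_r\Big(\sqrt t\,R_i(H)+\frac{\sigma^2t}\lambda\Big)+\frac{2\lambda}{H+1}.$$
*Each of the following holds with probability at least $1-8e^{-t}$.*

*(a) $|A_{i,H}-\theta_i|\le C_r\sqrt t\,R_i(H)$.*

*(b) $|U_i^\lambda-\theta_i|\le\Delta$.*

*(c) If $r$ is even, $|L_i^\lambda-\theta_i|\le\Delta$.*

*In the absence of noise, $A_{i,H}=\theta_i$.*

- The bound involves two windows. Bias and variance are balanced at the smoothness scale $h$. The penalty is divided by the length $H$ of the $k$-convex stretch, which can be much larger.
- If $H\asymp n$ and $\lambda=\sigma\sqrt n$, both terms involving $\lambda$ are parametric. For even $r$, this one value of $\lambda$ therefore attains the oracle risk, with no logarithm, whatever the local smoothness. This answers the tuning question of [5, Section 9.2] on $k$-convex stretches.
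- If $-\theta$ is $k$-convex, the theorem applies to $-y$, with the roles of $U$ and $L$ exchanged.

**Remark 3.2.** The proof uses lopsided intervals, so it does not cover the dyadic symmetric variant of [5]. One can instead let $a$ and $b$ vary independently in $\{0,1,2,4,\dots\}$. This family is closed under intersection, and running maxima compute its envelopes in $O(n\log^2n)$ operations. For even $r$, (b) and (c) persist with $4\lambda$ in place of $2\lambda$. To see this, round both arms down in the upper bound of Appendix B, and use symmetry and $L\le U$.

## 4. Local Rates

If $f$ is $C^k$ near $x_0$ and $f^{(k)}(x_0)\ne0$, then $g$ is a multiple of $x^k$. This function changes sign exactly when $r$ is even.

**Corollary 4.1 (Parity law).** *Let $f$ be $C^k$ near $x_0\in(0,1)$, with $f^{(k)}(x_0)>0$. Let $i=\lfloor nx_0\rfloor$ and $n^{k/(2k+1)}\ll\lambda\le c_0n$. If $r$ is even, then*
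$$
n^{k/(2k+1)}(\hat\theta_i^\lambda-\theta_i)\Rightarrow\big(\tau^{2k}f^{(k)}(x_0)/k!\big)^{1/(2k+1)}\,\mathbb C_r,
$$
*where $\mathbb C_r=(\mathbb A+\mathbb B)/2$ is computed with $g(x)=x^k$ and $\tau=1$. If $r$ is odd, then with probability tending to one,*
$$\theta_i-\hat\theta_i^\lambda\ \asymp\ U_i^\lambda-L_i^\lambda\ \asymp\ (\lambda/n)^{k/(k+1)}.$$

The law of $\mathbb C_0$ is a rescaled Chernoff distribution. The preference for even degrees reverses the familiar advice for local polynomial regression [11]. The sign of the bias is also unusual: oversmoothed MTF of degree one *deepens* a valley, whereas a local linear smoother fills it in.

### 4.1 Risk curve comparison

Write $\lambda=\ell\lambda_n^*$ with $\ell\to\infty$, and let $\beta\le k$. The table compares Theorem 1.2 with the two proxy risk curves of [5, Section 6.1].

| | Error divided by $\rho_n$ |
|---|---|
| MTF at a crossing point (exact order) | $1$ |
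| MTF at a touching point (exact order) | $\ell^{\beta/(\beta+1)}$ |
| Proxy for MTF in [5] | $\ell$ |
| Proxy for local polynomials with bandwidth $\lambda^2$ | $\ell^{2\beta}$ |

Comparing the two proxies favors MTF only for $\beta>1/2$. Since $\beta/(\beta+1)<2\beta$ for all $\beta>0$, that threshold comes from the upper bound and not from the estimator.

### 4.2 Selecting an envelope

Definition 4.1 of [5] allows any value between the envelopes. By Theorem 1.2(c), one can do better than the midpoint.

**Corollary 4.2.** *Let $r\ge1$, $\lambda=\sqrt n$ and $\lambda'=\sqrt n/\log n$. Let $\tilde\theta_i$ be whichever of $L_i^\lambda$ and $U_i^\lambda$ is closer to $\hat\theta_i^{\lambda'}$. At every point $x_0$ of order $\beta>r$, with $i=\lfloor nx_0\rfloor$,*
$$\tilde\theta_i-\theta_i=O_P\big(n^{-\beta/(2\beta+1)}\big).$$
*If $f$ is a polynomial of degree at most $r$ near $x_0$, the error is $O_P(n^{-1/2})$.*

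This covers every interior point of every real analytic function. With the same $\lambda$, the midpoint has error of order $n^{-\beta/(2\beta+2)}$ at touching points. The corollary concerns a fixed $f$, so it does not conflict with the logarithmic cost of uniform adaptation [15].

## 5. Global Rates

### 5.1 Exact rates for smooth signals

**Theorem 5.1.** *Let $f\in C^k[0,1]$ with $f^{(k)}\not\equiv0$. Suppose $[0,1]$ splits into finitely many intervals, on each of which $f^{(k)}\ge0$ or $f^{(k)}\le0$. If $n^{k/(2k+1)}\ll\lambda=O(\sqrt n)$, then*
$$
\frac1n\mathbb E\|\hat\theta^\lambda-\theta\|^2\asymp
\begin{cases}n^{-2k/(2k+1)},&r\text{ even},\\(\lambda/n)^{2k/(k+1)},&r\text{ odd}.\end{cases}
$$

Up to a logarithm, $\lambda=\sqrt n$ is the tuning that [5] prescribes for piecewise polynomials with a bounded number of pieces. With this tuning, the exact orders for $f(x)=\sin2\pi x$ are as follows.

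| $r$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| MSE | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-6/7}$ | $n^{-4/5}$ | $n^{-10/11}$ | $n^{-6/7}$ |

Thus for even degree, one value of $\lambda$ serves both kinds of signal.

### 5.2 Rates for $k$-convex regression

Define the tuning free estimator $\check\theta_i=A_{i,d_i}$.

**Theorem 5.2.** *If $\theta$ is $k$-convex on $[n]$ and $\|\theta\|_\infty\le V$, then*
$$
\frac1n\mathbb E\|\check\theta-\theta\|^2\le C_r\Big\{V^{\frac2{2k+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2k}{2k+1}}+\frac{\sigma^2\log(en)}n\Big\}.
$$
*If $\theta$ also consists of $q$ polynomial pieces of degree at most $r$, of arbitrary lengths, the left side is at most $C_r\sigma^2(q/n)\log(en/q)$.*

## 6. Discussion

### 6.1 Relation to previous work

- **Degree zero.** The closest result is Theorem 12 of Mammen and van de Geer [16]. It gives the Chernoff limit for TVD at a point of strict monotonicity when $n^{1/3}\ll\lambda\ll n^{2/3}$. The flattening of extrema by TVD is also classical [8, 16]. Ghoshal, Goswami and Chatterjee [12] obtained the limit law of TVD for piecewise constant signals, and showed that it approaches the isotonic limit on monotone stretches. Ota, Kuzumoto and Imaizumi [17] obtained logistic limits for smaller penalties. These results concern $r=0$, where all weights are positive and the envelopes agree. The parity law and Theorem 1.2(c) have no counterpart there.

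- **Bounds for MTF.** Inequality (B.2) below is the argument of [5, Theorem 5.1] at a single location, with a martingale inequality in place of a union bound. The new input for Theorem 3.1 is control of the *sign* of the bias.

- **Shape constrained regression.** For $r=0$, bounds like Theorems 3.1(a) and 5.2 are classical [4, 19]. For convex functions, pointwise adaptive procedures are known [2, 3, 10], and the idea of using kernels whose bias has a known sign appears there. The convex least squares estimator has a limit theory [13] but no explicit formula; see the discussion in [9]. A limit theory for $k$-monotone densities was developed in [1] under a conjecture on spline interpolation. The estimator (2) is a different estimator, and we have not seen it studied for $r\ge1$.

- **Other developments.** The pointwise formula for TVD has been extended to graphs [6]. Adaptation with a single tuning parameter and no shape assumption, at a logarithmic cost, is achieved in [7, 15].

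### 6.2 Some limitations and open directions

We do not derive the limit law in the critical regime $\lambda\asymp\lambda_n^*$. Theorem 1.2 also excludes $c_-c_+=0$ and $\beta\in\{1,\dots,r\}$, although Theorem 3.1 covers such points when the signal is locally $k$-convex. We do not claim that $\check\theta$ is itself $k$-convex. A finite sample version of Corollary 4.2 would be useful.

## Appendix A. Facts about Discrete Polynomials

Let $P_N$ be the projection onto polynomials of degree at most $r$ on $\{0,\dots,N-1\}$. It is the identity if $N\le k$. For $N\ge k$,
$$NP_N(j,l)=e(j/N)^\top Q_N^{-1}e(l/N),\qquad e(x)=(1,x,\dots,x^r)^\top.$$
The Gram matrices $Q_N$ are invertible and converge to the Hilbert matrix, so their inverses are bounded. This gives the following standard facts.

**(K1)** The weights of $T_I$ are values of a polynomial of degree at most $r$. Their absolute values and their total variation are at most $C_r/|I|$. In particular, $|T_I\theta-\theta_i|\le C_rE_i(h)$ if $I\subseteq[i\pm h]$.

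**(K2)** As a polynomial in $(j/N,l/N)$, $NP_N$ converges to $K$ coefficientwise.

**(K3)** If $\deg\pi\le r\le h$, then $\max_{[i\pm h]}|\pi|\le C_r(h+1)^{-1}\sum_{j=i-h}^i|\pi(j)|$.

The first lemma shows that for a $k$-convex sequence, the residual at an endpoint controls the average residual.

**Lemma A.1.** *Let $\theta$ be $k$-convex on $[i-a:i]$, let $p$ be its least squares polynomial there, and put $\zeta=\theta_i-p(i)$. Then $\zeta\ge0$ and*
$$\sum_{j=i-a}^i|\theta_j-p(j)|\le C_r(a+1)\zeta.$$

*Proof.* Let $N=a+1$. We may assume $N>k$. The sequence $j\mapsto(-1)^k\theta_{i-j}$, $0\le j<N$, is $k$-convex. It therefore equals a polynomial of degree at most $r$ plus $\sum_{s=k}^{N-1}\mu_s\psi_s$, where the $\mu_s\ge0$ are its $k$th differences and
$$\psi_s(j)=\binom{j-s+r}r\mathbf 1\{j\ge s\}.\tag{A.1}$$
Put $G(s)=(P_N\psi_s)(0)$ for $0\le s<N$. Then $\zeta=(-1)^r\sum_s\mu_sG(s)$.

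Expand $P_N(0,s+l)=\sum_{j=0}^rq_j(s)\binom lj$, where $\deg q_j\le r-j$. We have
$$\sum_{l=0}^{N-s-1}\binom lj\binom{l+r}r=\binom{j+r}r\binom{N+r-s}{j+k}.$$
Hence $G(s)$ is $\binom{N+r-s}k$ times a polynomial in $s$ of degree at most $r$.

For $0\le s\le r$, the vector $\psi_s$ is itself polynomial, so $G(s)=\mathbf 1\{s=0\}$. These values determine $G$. For $s\ge k$ we obtain
$$
(-1)^rG(s)=\binom{s-1}r\frac{\binom{N+r-s}k}{\binom{N+r}k}=\frac ks\cdot\frac{XY}{\binom{N+r}k},\qquad X=\binom sk,\quad Y=\binom{N+r-s}k.
$$
One of $s$ and $N+r-s$ is at least $(N+r)/2$, so $X\vee Y\ge(2k)^{-k}\binom{N+r}k$. Thus $(-1)^rG(s)\ge(X\wedge Y)/(C_rN)$.

The $\ell_1$ norm of $\psi_s$ is $Y$, and its $\ell_1$ distance from the polynomial $\binom{j-s+r}r$ is $X$. By (K1),
$$\|\psi_s-P_N\psi_s\|_1\le C_r(X\wedge Y)\le C_rN(-1)^rG(s).$$
Multiply by $\mu_s$ and sum. ∎

**Lemma A.2 (Lopsided intervals).** *There is $c_r\in(0,1/k]$ with the following property. If $\theta$ is $k$-convex on $[i-a:i]$, $h\le d_i$ and $b\le c_rh$, then*
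$$T_{a,b}\theta-\theta_i\le C_rE_i(h).$$

*Proof.* If $a\le h$, use (K1). If $b=0$, use Lemma A.1. Otherwise $a>h\ge k$.

Take $p$ and $\zeta$ from Lemma A.1, and let $w_j$ be the weights of $T_{a,b}$. These weights are polynomial, and $\theta-p$ is orthogonal to polynomials on $[i-a:i]$. Hence
$$T_{a,b}\theta-\theta_i=-\zeta+\sum_{j=i+1}^{i+b}w_j\{\theta_j-p(j)\}.$$
Let $q$ attain $E_i(h)$. Applying (K3) to $q-p$, and then Lemma A.1, gives
$$\max_{[i\pm h]}|\theta-p|\le C_r\{E_i(h)+(a+1)\zeta/h\}.$$
Since $|w_j|\le C_r/(a+b+1)$, the bias is at most $-\zeta+C_rE_i(h)+C_r(b/h)\zeta$. Choose $c_r\le1/C_r$. ∎

**Lemma A.3 (A chain with nonnegative bias).** *There are nested intervals $\Gamma_N=I(a_N,b_N)\subset\mathbb Z$, $N\ge1$, with $|\Gamma_N|=N$ and $a_N\le b_N$, such that $T_{\Gamma_N}\theta\ge\theta_i$ whenever $\theta$ is $k$-convex on $\Gamma_N$.*

*Proof.* For even $r$, take $a_N=0$ and apply Lemma A.1 to the reflection of $-\theta$, which is $k$-convex. Now let $r$ be odd.

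*Construction.* For a finitely supported measure $\mu$ with more than $r$ atoms, let $z(\mu)$ be the smallest zero of its orthogonal polynomial of degree $r$. Gauss quadrature gives
$$z(\mu)=\min_{q\neq0,\ \deg q<r}\ \int xq^2\,d\mu\Big/\int q^2\,d\mu.$$
Multiplying $\mu$ by a nonincreasing weight cannot raise any of these means, so it cannot raise $z(\mu)$. A strictly decreasing weight lowers $z(\mu)$ strictly, because $q^2\mu$ has at least two atoms. Likewise, a nondecreasing weight cannot lower $z(\mu)$. This is a case of Markov's theorem [18, Section 6.12].

Let $z_N$ correspond to counting measure on $\{0,\dots,N-1\}$. For $N>k$, indicator weights give $z_{N-1}\le z_N\le z_{N-1}+1$, and symmetry gives $z_{N-1}\le(N-2)/2$. Hence
$$a_N=\lceil z_{N-1}\rceil,\qquad b_N=N-1-a_N$$
defines nested intervals with $a_N\le b_N$. For $N\le k$ the fit interpolates. We therefore complete the chain by growing $\{i\}$ to $\Gamma_{k+1}$, first to the right and then to the left.

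*Both end weights are positive.* Let $N>k$. By the reproducing property, $P_N(\cdot,N-1)$ and $P_N(\cdot,0)$ are orthogonal polynomials of degree $r$ for the weights $N-1-x$ and $x$, respectively. Call their zeros $\alpha_1<\dots<\alpha_r$ and $\omega_1<\dots<\omega_r$. The monotonicity above gives
$$\alpha_1<z_{N-1}\le a_N<z_{N-1}+1\le\omega_1.$$

Let $\pi_l$ be the monic orthogonal polynomials on $\{0,\dots,N-1\}$. The ratio $\varrho=\pi_{r+1}/\pi_r$ increases from $-\infty$ to $\infty$ on each of its branches. By the Christoffel–Darboux formula, the $\alpha_l$ are the solutions of $\varrho(x)=\varrho(N-1)$ other than $N-1$. Similarly, the $\omega_l$ are the solutions of $\varrho(x)=\varrho(0)$ other than $0$.

When $r>1$, both $\omega_1$ and $\alpha_2$ lie on the second branch. Since $\varrho(0)<0<\varrho(N-1)$, we get $\omega_1<\alpha_2$. Thus $P_N(a_N,0)>0$, and $P_N(a_N,N-1)$ has the sign of $(-1)^{r-1}=1$.

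*The sign of the bias.* We use the cut criterion of Karlin and Novikoff [14]. The row $P_N(a_N,\cdot)$ has an even number of sign changes, hence at most $r-1$. Subtract $1$ at position $a_N$. The resulting vector $w$ has at most $k$ sign changes, has a positive last entry, and annihilates polynomials of degree at most $r$.

Its tail sums $w'_j=\sum_{l>j}w_l$, $0\le j\le N-2$, satisfy $\langle w,\theta\rangle=\langle w',D\theta\rangle$. The vector $w'$ has a positive last entry, annihilates polynomials of degree at most $r-1$, and has at least one sign change fewer than $w$. After $k$ such steps, the bias is the inner product of $D^k\theta$ with a nonnegative vector. ∎

## Appendix B. Proof of Theorem 3.1

**The noise.** Let $S_l$ be the partial sums of $\epsilon_i,\epsilon_{i+1},\dots$, or of $\epsilon_{i-1},\epsilon_{i-2},\dots$. The maximal inequality for the supermartingale $\exp(sS_l-s^2\sigma^2l/2)$, with $s=\pm2\gamma/\sigma^2$, gives
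$$\mathbb P(|S_l|>\alpha+\gamma l\text{ for some }l)\le2e^{-2\alpha\gamma/\sigma^2}.\tag{B.0}$$
By (K1) and summation by parts, $|T_I\epsilon|\le C_r|I|^{-1}\max_{l\le|I|}|S_l|$, with the maximum taken over both directions. So for any $\alpha>0$, with probability at least $1-4e^{-t}$,
$$|T_I\epsilon|\le\frac\alpha{|I|}+\frac{C_r\sigma^2t}\alpha\qquad\text{for all }I\ni i.\tag{B.1}$$

Let $h$ attain $R_i(H)$, and put $b_0=\lfloor c_rh\rfloor$. Then $b_0+1\ge c_r(h+1)/2$.

**Part (a).** Use (B.1) with $\alpha=\sigma\sqrt{t(h+1)}$. Choosing $b=b_0$ and applying Lemma A.2 gives the upper bound.

For the lower bound, fix $b\le H$. If $b\le h$, choose $a=h$ and use (K1). If $b>h$, choose $N$ with $b_N=b$, and take $a=a_N\le H$. In both cases the interval has length greater than $h$ and bias at least $-C_rE_i(h)$. This proves (a). Without noise, the same argument with $h=0$ gives $A_{i,H}=\theta_i$.

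**Part (b), upper bound.** Consider any $J=I(a,b)\subseteq[n]$, and use (B.1) with $\alpha=\lambda\wedge\sigma\sqrt{t((a\wedge b)+1)}$. If $I$ shares no endpoint with $J$, then $C_{I,J}=1$ and the penalty absorbs $\alpha/|I|$. Otherwise $|I|>a\wedge b$, and $C_{I,J}\ge0$ unless $I=J$. Therefore, for every signal,
$$
U_i^\lambda-\theta_i\le\max_{i\in I\subseteq J}(T_I\theta-\theta_i)+C_r\Big(\sigma\sqrt{\frac t{(a\wedge b)+1}}+\frac{\sigma^2t}\lambda\Big)+\frac{2\lambda}{|J|}.\tag{B.2}
$$
Take $J=I(H,b_0)$ and apply Lemma A.2.

**Part (b), lower bound.** Use (B.1) with $\alpha=\lambda\wedge\sigma\sqrt{t(h+1)}$, and fix any $J\ni i$. Let $N$ be the first index at which $\Gamma_N$ shares an endpoint with $J$ or $N=H+1$.

If $N>h$, put $I=\Gamma_N$. Otherwise, enlarge $\Gamma_N$ inside $J$ to an interval $I$ of length $(h+1)\wedge|J|$. By Lemma A.3 or (K1), the bias of $I$ is at least $-C_rE_i(h)$. Since $H\le d_i$, if $|I|\le H$ then $I$ avoids $1$ and $n$. There are two cases.

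- If $|I|>h$, then either $|I|=H+1$ or $C_{I,J}\le0$. The penalty costs at most $2\lambda/(H+1)$, and (B.1) bounds the noise.
- If $|I|\le h$, then $I=J$ and $C_{I,J}=-1$. The penalty absorbs $\alpha/|I|$.

In both cases the value of $I$ is at least $\theta_i-\Delta$.

**Part (c).** For even $r$, reflection followed by negation preserves $k$-convexity and exchanges $U$ with $-L$. Apply (b). ∎

## Appendix C. A Fact about the Legendre Kernel

The function $m$ is continuous on $[0,\infty)^2$ and homogeneous of degree $\beta$. We can write $m(\xi,1-\xi)=c_-m_-(\xi)+c_+m_+(\xi)$, where
$$m_\pm(\xi)=\int_0^1K(\xi,x)\,(\pm(x-\xi))_+^\beta\,dx,\qquad m_-(\xi)=m_+(1-\xi).$$

As a function of $\beta$, the integral $m_+(0)$ is rational, with denominator $\prod_{l=1}^k(\beta+l)$ and numerator of degree at most $r$. By the reproducing property, it equals $1$ at $\beta=0$ and vanishes at $\beta=1,\dots,r$. So it equals (3), and
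$$m(1,0)=\kappa c_-,\qquad m(0,1)=\kappa c_+.$$
For $\beta>r$, the sign of $\kappa$ is $(-1)^r$.

**Lemma C.1.** *If $\beta>r\ge1$, there is $\xi\in(0,1)$ at which both $m_-$ and $m_+$ have sign $(-1)^{r+1}$. The same then holds at $1-\xi$.*

*Proof.* Define the Peano kernel
$$G_\xi(s)=\int_0^1K(\xi,x)(x-s)_+^r\,dx-(\xi-s)_+^r.$$
For $s\le\xi$, the reproducing property gives $G_\xi(s)=(-1)^k\int_0^1K(\xi,x)(s-x)_+^r\,dx$. Also, $x_+^\beta$ is a positive multiple of $\int_0^\infty(x-s)_+^r\,s^{\beta-k}\,ds$. Hence, up to a positive factor,
$$m_+(\xi)=\int_\xi^1G_\xi(s)(s-\xi)^{\beta-k}ds,\qquad m_-(\xi)=(-1)^k\int_0^\xi G_\xi(s)(\xi-s)^{\beta-k}ds.$$

Suppose $G_\xi$ has no zero in $(0,1)\setminus\{\xi\}$, and $K(\xi,0)K(\xi,1)\ne0$. Reading off the sign of $G_\xi$ near the endpoints shows that $m_+(\xi)$ has the sign of $K(\xi,1)$, and $m_-(\xi)$ has the sign of $K(\xi,0)$.

*Counting zeros.* The function $G_\xi$ is $C^{r-1}$ and smooth away from $\xi$. Its derivatives of order at most $r$ vanish at $0$ and $1$. Away from $\xi$, $G_\xi^{(k)}$ is a nonzero multiple of $K(\xi,\cdot)$.

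Suppose $G_\xi$ has $z$ zeros in $(0,1)$. By Rolle's theorem, $G_\xi^{(r-1)}$ has at least $z+r-1$ zeros there. These cut $[0,1]$ into $z+r$ intervals, at most one of which has $\xi$ in its interior. So $G_\xi^{(r)}$ has at least $z+r-1$ zeros in $(0,1)\setminus\{\xi\}$. Applying Rolle's theorem on each side of $\xi$ shows that $K(\xi,\cdot)$ has at least $z+r-1$ zeros in $(0,1)$. In particular, $z\le1$.

*Choosing $\xi$.* Let $\xi_1<\dots<\xi_r$ be the zeros of $\phi_r$. By the Christoffel–Darboux formula, $K(\xi_j,x)$ is a positive multiple of $\prod_{l\ne j}(x-\xi_l)/(\xi_j-\xi_l)$. This has degree $r-1$, so $G_{\xi_j}$ has no zero in $(0,1)$.

If $r$ is odd, $K(\xi_1,\cdot)$ is positive at both endpoints, and $\xi=\xi_1$ works.

If $r$ is even, the signs of $K(\xi_j,1)$ show that $G_{\xi_{r-1}}<0<G_{\xi_r}$ on $(0,1)$. By continuity, $G_\xi(\xi)=0$ for some $\xi\in(\xi_{r-1},\xi_r)$. By the count above, this is the only zero of $G_\xi$, and $K(\xi,\cdot)$ has all its $r$ zeros in $(0,1)$. Its leading coefficient has the sign of $\phi_r(\xi)<0$. So it is negative at both endpoints, as required. ∎

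## Appendix D. Proof of Theorem 1.2

### D.1 Reduction to a deterministic problem

Let $h_n=\rho_n^{-2}$, so that $\rho_n=(h_n/n)^\beta$. Extend the errors to a two-sided i.i.d. sequence. Let $W_n$ be piecewise linear, with $W_n(0)=0$ and increment $\epsilon_{i+j}/\sqrt{h_n}$ on $[j/h_n,(j+1)/h_n]$.

Consider the separable space of continuous functions $w(x)=o(|x|)$, with norm $\sup_x|w(x)|/(1+|x|)$. Donsker's theorem, with (B.0) controlling large $|x|$, gives $W_n\Rightarrow\tau W$ in this space. By Skorokhod's representation we may assume almost sure convergence. We fix a path and argue for all large $n$.

Use the rescaled variables
$$u=a/h_n,\qquad v=b/h_n,\qquad \nu=u+v+1/h_n,\qquad \ell=\lambda/\lambda_n^*,\qquad H_n=H/h_n.$$
Put $Z_n(u,v)=\rho_n^{-1}(T_{a,b}y-\theta_i)$. Let $\mathcal U,\mathcal L,\mathcal A_n,\mathcal A_n'$ be the corresponding rescalings of $U_i^\lambda,L_i^\lambda,A_{i,H},A'_{i,H}$. The penalty becomes $2\ell C_{I,J}/\nu$. We identify intervals with grid points $(u,v)$.

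For each $\eta>0$ there are $\delta>0$ and $C_\eta$ such that, for $a,b\le\delta n$,
$$|T_{a,b}\theta-\theta_i-m(a/n,b/n)|\le\eta\Big(\frac{a+b}n\Big)^\beta+C_\eta n^{-\beta}.\tag{D.1}$$
To see this, let $N=a+b+1$. The polynomial $p$ contributes no bias. By (K1), the remainder in Definition 1.1 contributes an arbitrarily small multiple of $(N/n)^\beta$ when $\delta$ is small. By (K2) and Riemann approximation, the fit of $g$ is $(N/n)^\beta\{m(a/N,b/N)+o(1)\}$ as $N\to\infty$, uniformly in $a$. Intervals of bounded length, and the term $g(i/n-x_0)$, contribute $O(n^{-\beta})$.

By summation by parts, the noise in $Z_n$ is at most $C_r\nu^{-1}\sup_{|x|\le\nu}|W_n(x)|$. The same calculation, with (K2) and (D.1), gives
$$Z_n-Z\to0\quad\text{uniformly on compact subsets of }[0,\infty)^2\setminus\{0\}.\tag{D.2}$$
Here $Z$ is defined by integration by parts, so it is continuous away from the origin.

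In cases (a) and (c), fix $u_0\in(0,1/2]$ with $m(u_0,1-u_0)>0$. In (a) it exists by continuity, since $m(0,1)>0$. In (c) it exists by Lemma C.1, which also gives $m(1-u_0,u_0)>0$.

Choose $\gamma>0$ and narrow cones, around the two axes and around these rays, on which $m$ has constant sign and $|m|\ge2\gamma(u+v)^\beta$. Apply (D.1) with $\eta=\gamma$, taking $2\delta<x_0\wedge(1-x_0)$. For $u,v\le H_n$ we obtain
$$|Z_n|\le C_0(u+v)^\beta+M(1+1/\nu),\tag{D.3}$$
$$\operatorname{sign}(m)\,Z_n\ge\gamma(u+v)^\beta-M(1+1/\nu)\quad\text{on the cones}.\tag{D.4}$$
Here $C_0$ is deterministic and $M$ depends on the path. The process $Z$ satisfies the same bounds for all $(u,v)\neq0$, with $\nu=u+v$.

Finally, put $c_0=\gamma\delta^{\beta+1}/8$. Then every $\lambda\in\Lambda_n$ satisfies
$$\ell\ge\ell_n\to\infty,\qquad 2\ell/H_n\le\gamma H_n^\beta/2.\tag{D.5}$$

### D.2 Localization and convergence of the isotonic formula

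Let $F_n(v)=\max_{u\le H_n}Z_n(u,v)$, and fix a grid point $v_1\in[1,2]$. The part of the strip $v\le2$ outside the cone around the $u$ axis is bounded. Since $m(1,0)<0$, (D.3) and (D.4) give a constant $M_0$ with
$$Z_n\le M_0+M/\nu\qquad\text{for }u\le H_n,\ v\le2.\tag{D.6}$$
Hence $\mathcal A_n\le F_n(v_1)\le M_1:=M_0+M$.

Now assume case (a) or (c). Let $\Pi$ be the lattice path $(a,b)=(\lfloor u_0l\rfloor,\,l-\lfloor u_0l\rfloor)$, $l\ge0$. It satisfies $a\le b$. Choose $R\ge2$ with $\gamma R^\beta-2M>M_1$. By (D.4), $Z_n>M_1$ at points of $\Pi$ with $u+v\ge R$ and $v\le H_n$. Thus $F_n(v)>M_1$ for $R\le v\le H_n$.

By (D.3), there is $M_2>0$ with $Z_n(v_1,v)\ge-M_2$ for $v\le R$. By (D.4), there is $R'>R$ with $Z_n(u,v)<-M_2$ for $v\le R$ and $R'\le u\le H_n$. Consequently,
$$-M_2\le\mathcal A_n=\min_{v\le R}\ \max_{u\le R'}Z_n(u,v)\le M_1.\tag{D.7}$$
The same localization holds for $\mathbb A$. The radii depend on the path only through $M$. In case (c), we choose the constants so that they also serve for $\mathcal A'_n$.

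It remains to exclude the origin. The variable $Z(u,0)$ is Gaussian, with mean $O(u^\beta)$ and variance $\tau^2K(0,0)/u$. So $\mathbb P(Z(u,0)>u^{-1/4})\to1/2$ as $u\downarrow0$. Blumenthal's zero–one law then gives $\limsup_{u\downarrow0}Z(u,0)=\infty$ almost surely.

By continuity, there are $u_1,\varepsilon>0$ with $Z(u_1,v)>M_1+1$ for all $v\le\varepsilon$. By (D.2), the minimum in (D.7) can be restricted to $v\in[\varepsilon,R]$, both for $Z_n$ and for $Z$. Another application of (D.2) gives $\mathcal A_n\to\mathbb A$. In case (c), symmetry gives $\mathcal A_n'\to\mathbb A'$.

### D.3 Exact equality in cases (a) and (c)

By (D.3), $|Z_n|\le M_3/\nu$ on $[0,R']^2$ for some $M_3$.

**Upper bound.** Take $J=(H_n,v^*)$, where $v^*\le R$ attains $\mathcal A_n$. Consider any $I=(u,v)\subseteq J$.

- If $u=H_n$, its value is at most $-\gamma H_n^\beta/2+2M$, by (D.4) and (D.5).
- If $u<H_n$ and $v=v^*$, then $C_{I,J}=0$, and its value is at most $\mathcal A_n$.
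- If $R'\le u<H_n$ and $v<v^*$, its value is at most $Z_n(u,v)<-M_2$.
- If $u<R'$ and $v<v^*$, its value is at most $(M_3-2\ell)/\nu$, which tends to $-\infty$ uniformly.

Hence $\mathcal U\le\mathcal A_n$. In case (c), symmetry also gives $\mathcal U\le\mathcal A_n'$.

**Lower bound.** Let $J=(u,v)$ be any interval of $[n]$ containing $i$. We exhibit a subinterval whose value is at least $\mathcal A_n$ in case (a), and at least $\mathcal A_n\wedge\mathcal A_n'$ in case (c). Both targets are at most $M_1$.

- If $u,v\le R'$, take $I=J$. Its value is at least $(2\ell-M_3)/\nu>M_1$.
- If $u>R'$ and $v\le R$, take the interval attaining $F_n(v)$. It has $C_{I,J}=0$ and value $F_n(v)\ge\mathcal A_n$.
- Suppose $u\le R$ and $v>R'$. In case (c), the symmetric choice has value at least $\mathcal A_n'$. In case (a), take $I=(0,v\wedge H_n)$. If $v\le H_n$, then $C_{I,J}\le0$ and the value is at least $\gamma R^\beta-2M>M_1$. Otherwise it is at least $\gamma H_n^\beta/2-2M>M_1$.
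- If $u,v>R$, follow $\Pi$ until it first shares an endpoint with $J$ or its second coordinate reaches $H_n$. In the first event, $C_{I,J}\le0$ and $Z_n>M_1$. In the second, the value is at least $\gamma H_n^\beta/2-2M>M_1$.

These cases are exhaustive, and the estimates are uniform over $\Lambda_n$. This proves the statements about $U$. In case (a), the same argument applied to $-Z_n(v,u)$ proves the statements about $L$ and $B_{i,H}$ along the same path.

**Nondegeneracy.** Add the drift $\mathbf 1_{[-S,S]}(x)\,dx$ to $\tau\,dW$. This changes $Z$ by at most $C_r$ everywhere, and by exactly $1$ on $[0,S]^2$. The localization radii can therefore be chosen independently of $S$.

On every path, for large $S$, the relevant variables among $\mathbb A,\mathbb B,\mathbb A'$ then increase by exactly $1$. By the Cameron–Martin theorem, an almost surely constant functional would be almost surely unchanged for each integer $S$. So the limits are nondegenerate.

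### D.4 The bias in case (b)

Take $J=(H_n,v_1)$. The upper bound argument of Section D.3, now using (D.6), gives $\mathcal U\le M_1$.

Define $w$ by $2\ell/w=\gamma w^\beta/2$. By (D.5), $w\le H_n$ and $w\to\infty$ uniformly. Also, $\rho_nw^\beta$ is a constant multiple of $s_n(\lambda)$. Let $\bar w\le H_n$ be the smallest grid point not below $w$.

To bound $\mathcal L$ from above, fix $J=(u,v)$. Both axes have negative bias, so we may assume $u\ge v$. Let $\varepsilon\in(0,1)$ be a small deterministic constant.

- If $u>\bar w$, then $I=(\bar w,0)$ has value at most $-\gamma w^\beta/2+2M$.
- If $\varepsilon w\le u\le\bar w$, then $I=(u,0)$ has $C_{I,J}\le0$ and value at most $-\gamma(\varepsilon w)^\beta+2M$.
- If $u<\varepsilon w$, take $I=J$. Since $\nu\le3\varepsilon w$ and $\ell\ge M$, its value is at most
$$\Big\{C_0(2\varepsilon)^\beta-\frac\gamma{12\varepsilon}\Big\}w^\beta+M\le-w^\beta+M.$$

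Thus $\mathcal L\le-c'w^\beta$ for a deterministic $c'>0$.

For the reverse bound, take $J=(\bar w,\bar w)$ and use (D.3). If $C_{I,J}=1$, the penalty absorbs $M/\nu$. Otherwise $\nu\ge w$, and the penalty costs at most $\gamma w^\beta/2$. So $\mathcal L\ge-C'w^\beta$.

Since $\mathcal L\le\mathcal U\le M_1$, part (b) follows. ∎

## Appendix E. Proofs of the Local and Global Rates

**Proof of Corollary 4.1.** Here $\beta=k$, $c_+=f^{(k)}(x_0)/k!$ and $c_-=(-1)^kc_+$. Hence $\kappa c_-<0$. For even $r$, apply Theorem 1.2(a) and rescale time by $(\tau/c_+)^{2/(2k+1)}$. For odd $r$, apply (b) and (c), noting that $\rho_n=o(s_n(\lambda))$. ∎

**Proof of Corollary 4.2.** We have $\lambda_n^*\ll\lambda'\ll\lambda\ll n$. At a crossing point, both envelopes have error $O_P(\rho_n)$.

At a touching point, one envelope has error $O_P(\rho_n)$. The other has error at least $c\,s_n(\lambda)$ with probability tending to one. The pilot $\hat\theta_i^{\lambda'}$ has error $O_P(s_n(\lambda'))=o_P(s_n(\lambda))$, so it selects the first with probability tending to one.

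At a locally polynomial point, apply Theorem 3.1(b) to $y$ and to $-y$, with $H\asymp n$. ∎

**Proof of Theorem 5.1.** Take $\beta=k$ and write $s=s_n(\lambda)$. Let $\chi_n=\rho_n$ for even $r$ and $\chi_n=s$ for odd $r$. Wherever $f^{(k)}(x)\ne0$, Theorem 1.2 gives
$$\liminf_n\chi_n^{-2}\,\mathbb E\big(\hat\theta^\lambda_{\lfloor nx\rfloor}-\theta_{\lfloor nx\rfloor}\big)^2>0.$$
Integrating over $x$ and using Fatou's lemma proves both lower bounds.

For the upper bounds, put $H_0=\lceil\lambda/s\rceil$. Then $h_n\ll H_0\ll n$ and $(H_0/n)^k\asymp s$. Apply (B.2) to $y$ and to $-y$, with $J=[i\pm H_0]\cap[n]$. Taylor's theorem and integration of the tail give
$$\mathbb E(\hat\theta_i^\lambda-\theta_i)^2\lesssim s^2+\frac1{d_i+1}.\tag{E.1}$$
Summing over $i$ settles odd $r$.

For even $r$, let $e_i\le d_i$ be the largest radius for which $[i\pm e_i]/n$ lies in a single interval of constant sign. Each value of $e_i$ occurs $O(1)$ times. If $e_i>H_0$, Theorem 3.1 bounds the risk at $i$ by a constant times $\rho_n^2+\lambda^2/e_i^2$. Use (E.1) at the remaining $O(H_0)$ locations. The total risk is at most a constant times
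$$n\rho_n^2+\lambda^2/H_0+H_0s^2+\log n\ \lesssim\ n^{1/(2k+1)}+\lambda s.$$
Finally, $\lambda s\lesssim n^{1/(2k+2)}$ because $\lambda=O(\sqrt n)$. ∎

**Proof of Theorem 5.2.** By Theorem 3.1(a), it suffices to bound $\sum_iR_i(d_i)^2$. For the piecewise polynomial statement, take $h$ to be the distance from $i$ to the nearer end of its piece. Then sum the harmonic series and use Jensen's inequality.

For the first statement, the locations with $d_i<4k$ contribute at most $C_r\sigma^2$. Split the remaining locations into shells $\{Q\le d_i<2Q\}$, where $Q\ge2k$ is a power of two.

The $r$th differences of $\theta$ are nondecreasing. An $r$th difference with step $l$ is $l^r$ times a weighted average of them, and is at most $2^rV$ in absolute value. Using $l=\lfloor Q/(2k)\rfloor$ at both ends of $[n]$ gives
$$\|D^k\theta_{[1+Q/2\,:\,n-Q/2]}\|_1\le C_rVQ^{-r}.$$
The expansion in the basis (A.1) gives $E_i(h)\le C_rh^r\|D^k\theta_{[i\pm h]}\|_1$. So for $1\le h\le Q/2$, the sum of $E_i(h)$ over the shell is at most $C_rh^kVQ^{-r}$. Therefore at most
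$$\min\{2Q,\ C_rh^{k+1/2}VQ^{-r}/\sigma\}$$
locations in the shell have $E_i(h)>\sigma/\sqrt{h+1}$.

At each location, use the largest $h\in\{0,1,2,4,\dots,Q/2\}$ with $E_i(h)\le\sigma/\sqrt{h+1}$. The shell then contributes at most
$$
C_r\sigma^2\Big(1+\sum_{h\text{ dyadic}}\frac{\min\{Q,\ h^{k+1/2}VQ^{-r}/\sigma\}}h\Big)\le C_r\sigma^2\Big(1+(QV^2/\sigma^2)^{1/(2k+1)}\Big).
$$
Summing over dyadic $Q\le n$ finishes the proof. ∎
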